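# What a Cone-Width Certificate Costs in Conformal Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal inverse reinforcement learning (IRL) turns its calibrated radius into a bound on a demonstrator's latent reward by assuming a certificate: the rewards consistent with the observed behavior have width at most $\eta$ in the span seminorm. We ask how many questions that certificate costs. The MDP is known and has $m$ state–action pairs, and rewards are linear with effective dimension $d$. After seeing an optimal policy, we may ask for noiseless, adaptively chosen comparisons between possibly randomized policies. For $\eta\le 1/3$ and failure probability $\delta\le 1/3$, the worst-case number of comparisons is, up to absolute constants,

$$d\log\frac1\eta+\min\{m,\ d\log L\},\qquad L=\min\Big\{d,\ \log\frac d\delta\Big\}.$$

At fixed $\eta$ the answer carries only $O(d)$ bits. Yet with enough actions, obtaining it takes order $d\log d$ comparisons without failure, and order $d\log\log d$ at constant failure probability. Tabular rewards escape this overhead. With a full-support initial distribution, they cost $(d-1)\log_2(1/\eta)+O(d)$ for every transition kernel and discount. The bounds concern the number of questions, not running time.

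## 1 Introduction

An optimal policy is consistent with a whole cone of rewards. A recent manuscript on conformal IRL, cited here as [S], measures that cone in the span seminorm: the range of policy values that a reward difference produces. It shows that a conformal radius $q_\gamma$ for meeting the cone becomes a radius $2q_\gamma+\eta$ for containing the latent reward, provided the normalized cone has certified width $\eta$. It names active comparisons as one way to obtain such a certificate and leaves their number unexamined.

One would expect bisection to settle the matter. The unit sphere of any $d$-dimensional norm is covered by $(1+4/\eta)^d$ sets of diameter $\eta$, and a comparison can halve the remaining volume. But the geometry here is chosen by the MDP. A region cut out by $T$ comparisons has at most $T$ walls, and it has to fit inside a small span ball that may have many more. We determine what this mismatch costs (Table 1).

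*Table 1: Worst-case number of questions at a fixed width $\eta\le1/3$, for large $d$. The tabular row assumes a full-support initial distribution.*

| Questions | Rewards | Failure probability | Cost |
|---|---|---|---|
| Arbitrary yes/no | linear | $0$ | $\Theta(d)$, by covering |
| Comparisons | tabular | $0$ to $1/3$ | $\Theta(d)$ for every kernel |
| Comparisons | linear | constant in $(0,1/3]$ | $\Theta(\min\{m,\ d\log\log d\})$ |
| Comparisons | linear | $0$ | $\Theta(\min\{m,\ d\log d\})$ |

**Dynamics add nothing to the worst case.** An occupancy polytope can have exponentially many vertices, long horizons, and states that are barely reachable. None of this enters the upper bound. Measured relative to the polytope's analytic center, every MDP admits a certificate after $(d-1)\log_2(1/\eta)+O(m)$ comparisons.

**Features can save less than their number suggests.** At fixed $\eta$ and $\delta=0$, a model with only $m/\log m$ features can cost the same order as the full reward table. Allowing failure lowers the overhead from $\log d$ to $\log\log d$, and no further. Proving this requires showing that a polytope with few walls spills a constant fraction of its volume out of every small span ball. That is the main technical step (§4.3).

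## 2 Related work

Ng and Russell [2000] characterized the cone of rewards behind a policy. The span seminorm and the width assumption are taken from [S], which builds on conformal inverse optimization [Lin et al., 2024] and STARC metrics [Skalse et al., 2024].

The closest elicitation result is that of Shao et al. [2023]. They find a near-optimal policy from $O(d\log(d/\epsilon))$ policy comparisons of precision $\epsilon$, by binary search along a basis of policies. Our $d\log d$ upper bound uses the same idea. Amin and Singh [2016] identify state rewards in the sup norm from logarithmically many designed environments, each of which answers many questions at once. For Euclidean error, Scheinberg and Xiong [2026] give nearly matching bounds of order $d\log(1/\epsilon)$ for estimating a direction by comparisons. Lobel et al. [2016] leave a logarithmic gap in a different game, where an adversary picks the directions; we do not settle that game. We know of no earlier lower bound for reward identification by comparisons that is superlinear in $d$ at constant accuracy, and no earlier $O(m)$ upper bound valid for all dynamics.

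Several tools are borrowed. Searching coordinate by coordinate at an additive cost goes back to Fredman [1976], and the randomly shifted grid is dithered quantization [Ziv, 1985]. The hard features come from Gluskin's [1981] random polytopes, combined with Maurey's sampling argument. Our treatment of the walls adapts the auxiliary variables of Edwards and Sokal [1988] and the freezing of nearly tight constraints of Lovett and Meka [2015].

## 3 Setup

The MDP $\mathcal M=(S,A,P,\rho_0,\beta,\phi)$ is finite and known, with $\beta\in[0,1)$ and rewards $r_\theta(s,a)=\phi(s,a)^\top\theta$. Let $M(P)$ be its polytope of normalized occupancy measures and $\Phi$ its feature matrix. Put

$$V_\theta(\mu)=\frac{\theta^\top\Phi^\top\mu}{1-\beta},\qquad Q=\frac{\Phi^\top M(P)}{1-\beta},\qquad \|v\|_D=\max_{x,x'\in Q}v\cdot(x-x').$$

The *effective dimension* is $d=\dim Q$. We identify rewards whose difference has span zero. Then $Q$ is a full-dimensional polytope in $\mathbb R^d$, and $\|\cdot\|_D$ is a norm with unit ball $B$. Write $\theta^\circ=\theta/\|\theta\|_D$.

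A demonstrator with reward $\theta\ne0$ reveals a deterministic optimal policy $\pi$. A *comparison* names $\mu,\nu\in M(P)$ and learns whether $V_\theta(\mu)\ge V_\theta(\nu)$.

**Definition 1 (Certificate).** An $(\eta,\delta)$-certifier sees $\pi$, makes adaptive and possibly random comparisons, and outputs a set of span diameter at most $\eta$. For every $\theta\neq0$ and every optimal $\pi$, this set must contain $\theta^\circ$ with probability at least $1-\delta$.

For a deterministic certifier with $\delta=0$, this is the width assumption of [S], applied to the cone that remains after the answers.

Let $T(\mathcal M,\eta,\delta)$ be the least $T$ for which some certifier never uses more than $T$ comparisons. Let $T^*(m,d,\eta,\delta)$ be its maximum over MDPs with $|S||A|\le m$ and effective dimension $d$. Logarithms are base 2, $|x|$ is the Euclidean norm of a vector, and $c,C$ denote positive absolute constants.

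## 4 Certifying width by comparison

### 4.1 The cost

**Theorem 1 (Cost of a certificate).** Let $m>d\ge2$, $0<\eta\le1/3$ and $0\le\delta\le1/3$. Put $L=\min\{d,\log(d/\delta)\}$, with $L=d$ when $\delta=0$. Then

$$c\Big(d\log\frac1\eta+\min\{m,d\log L\}\Big)\ \le\ T^*(m,d,\eta,\delta)\ \le\ (d-1)\log\frac1\eta+C\min\{m,d\log L\}.$$

The lower bound is attained by MDPs with a single state. For tabular rewards the answer holds instance by instance, with a sharp leading term.

**Corollary 1 (Tabular rewards).** Suppose the features are the state–action indicators, $\rho_0$ has full support, and $d=|S|(|A|-1)\ge2$. For every $P$ and $\beta$, and for $\eta,\delta$ as above,

$$(d-1)\log\frac1\eta-2\ \le\ T(\mathcal M,\eta,\delta)\ \le\ (d-1)\log\frac1\eta+Cd.$$

### 4.2 One search, three grids

The demonstration fixes the scale of the reward. Let $x_0$ be the Santaló point of $Q$ (Appendix A), and let $x_\pi\in Q$ be the point achieved by $\pi$. Define

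$$W=\{\theta:\ \theta\cdot(x-x_0)\le1\ \ \forall x\in Q\},\qquad W_\pi=\{\theta\in W:\ \theta\cdot(x_\pi-x_0)=1\}.$$

Since $x_0$ is interior and $x_\pi$ maximizes $\theta$ over $Q$, a positive multiple of $\theta$ lies in $W_\pi$. Rescaling changes no answer, so we assume $\theta\in W_\pi$.

**Proposition 1 (Grid search).** Let $\Psi:\mathbb R^d\to\mathbb R^p$ be linear, and suppose $\Psi B$ is covered by $2^h$ axis-parallel cubes of side 2. For any $\xi\in\mathbb R^p$ and $0<\epsilon\le1$, the integer vector $\lfloor\Psi\theta/\epsilon+\xi\rfloor$ can be found with at most

$$(d-1)\log(1/\epsilon)+6d+h+4p$$

comparisons.

It remains to choose coordinates in which grid cells are small in span and $h$ is small.

**Proposition 2 (Three grids).** Every MDP with $|S||A|\le m$ and effective dimension $d\ge2$ admits each of the following maps.

- **(a)** A map with $p\le m$, $h\le6m$ and $\|v\|_D\le\|\Psi v\|_\infty$ for all $v$.
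- **(b)** A map with $p=d$, $h\le d\log d$ and $\|v\|_D\le\|\Psi v\|_\infty$ for all $v$.
- **(c)** For each $0<\delta\le1/3$, an invertible map with $p=d$ and $h\le Cd\log\log(d/\delta)$, such that $\Pr[\|\Psi^{-1}u\|_D>1/2]\le\delta$ for $u$ uniform on $[-\frac12,\frac12]^d$.

Part (a) is where the MDP structure is used: $M(P)$ is the nonnegative part of an affine subspace of $\mathbb R^m$. Part (c) asks only that most of a cell be close to its center.

### 4.3 Why few walls are not enough

Fix an integer $k\ge3$ and set

$$n=d-1,\qquad N=kn,\qquad \tau=2^{120k},\qquad r=8^{-k}.$$

Throughout this subsection assume $d\ge\tau^{20}$.

**Proposition 3 (Hard features).** There is a $20N\times n$ matrix $G$ of rank $n$, with rows $g_i$, such that:

- **(i)** $\|G\|_{\rm op}^2\le180k$.
- **(ii)** For every subspace $F\subseteq\mathbb R^n$ with $\dim F\ge n/2$, and all vectors $w_1,\dots,w_N$ of length at most $\tau$, some $y\in F$ satisfies
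$$|y|\le\tau,\qquad \max_j|w_j\cdot y|\le\tau^{-3},\qquad \|Gy\|_\infty\ge1.$$

In words, whatever $N$ walls are proposed, some short move nearly ignores them all and still changes the value of an action.

The hard MDP has one state and $40N+2$ actions, with features $\pm(1,0)$ and $\pm(0,g_i)$ in $\mathbb R\times\mathbb R^n$. Its span norm is $\frac2{1-\beta}\max\{|v_0|,\|Gv\|_\infty\}$. We consider rewards $(1,x)$ with $x$ in

$$\Omega=\{x\in[-r,r]^n:\ \|Gx\|_\infty<1\}.$$

They all have the same unique optimal action and the same span. After normalization, the distance between two of them is $\|G(x-x')\|_\infty$.

**Proposition 4 (Cells leak).** Let $\Gamma$ be the intersection of $\Omega$ with at most $N-2n$ halfspaces, and suppose $\operatorname{vol}\Gamma\ge2^{-5kn}$. Let $U\subseteq\Gamma$ be measurable, with $\|G(x-x')\|_\infty\le1/3$ for all $x,x'\in U$. For $X$ uniform on $\Gamma$,

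$$\Pr[X\notin U]\ \ge\ \min\Big\{\frac12,\ \frac n{32}\,e^{-48\tau^4}\Big\}.$$

The proof translates $U$ in about $n/8$ directions supplied by Proposition 3. The difficulty is that a typical point of $\Gamma$ is very close to some wall, so a translate may lose almost all its mass. We therefore mark walls at random, favoring nearby ones, and move parallel to the marked walls. Conditional on the marks, the density vanishes smoothly at the other walls, and a translation costs only a factor depending on $\tau$.

The factor $n$ in the conclusion is the source of the double logarithm. The leak exceeds $\delta$ until $\tau$ is a power of $\log(d/\delta)$, and the number of comparisons is proportional to $d\log\tau$.

## 5 What this means for calibration

A certifier with positive $\delta$ is enough for conformal containment. Assume the i.i.d. demonstrators of [S], and a center $\bar\theta^\circ$ fitted on a separate split. Run the certifier independently on each calibration demonstrator and pick a point $u_j$ of its output by a fixed rule, using $\bar\theta^\circ$ if the output is empty. Let $q$ be the level-$\gamma$ split-conformal quantile of the scores $\|u_j-\bar\theta^\circ\|_D$. Then

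$$\Pr\big[\|\theta^\circ_{\rm new}-\bar\theta^\circ\|_D\le q+\eta\big]\ge\gamma-\delta.$$

Indeed, a fresh demonstrator's score is at most $q$ with probability at least $\gamma$, and its certificate fails with probability at most $\delta$. The fresh demonstrator is questioned only in this analysis.

One might hope to save comparisons by measuring only the distance to the center. When no failure is allowed, this does not help.

**Proposition 5 (The score alone is as costly).** For $d\ge C$ and $m\ge Cd$, there are an MDP with at most $m$ pairs and effective dimension $d$, and a center $\bar\theta^\circ$, with the following property. Any deterministic procedure that sees $\pi$ and always distinguishes $\|\theta^\circ-\bar\theta^\circ\|_D\le1/12$ from $\|\theta^\circ-\bar\theta^\circ\|_D>1/6$ needs at least $c\min\{m,d\log d\}$ comparisons.

## 6 Discussion

The cost of a width certificate has two parts. The first is the information in the answer. The second is the cost of enclosing that answer with halfspaces. The second part stays linear in $d$ for tabular rewards and can dominate for feature models.

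The separation is asymptotic. The constants in our lower bound are very large, and we have not tried to reduce them. The upper bounds use exact answers, comparisons between randomized policies, and enumeration of grid cells. We make no claim about noisy demonstrators or efficient implementation.

Two cases are not covered: widths between $1/3$ and $1$, which can still be useful in [S], and randomized versions of Proposition 5.

## A Standard tools

We use the following published results. Items 2–6 are in Artstein-Avidan, Giannopoulos and Milman [2015]. Here $\zeta$ is a standard Gaussian vector in $\mathbb R^d$.

1. **Weighted search** [Gilbert and Moore, 1959]. Given ordered items with positive weights $p_i$ summing to 1, threshold questions can identify item $i$ in at most $\log(1/p_i)+2$ steps.
2. **Santaló point and symmetric part** [Milman and Pajor, 2000]. Every convex body $Q$ has an interior point $x_0$ such that the polar $W$ of $Q-x_0$ has centroid 0. A convex body with centroid 0 satisfies $\operatorname{vol}W\le2^d\operatorname{vol}(W\cap-W)$.
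3. **Auerbach basis.** Every norm has coordinates in which $\|v\|_\infty\le\|v\|\le\|v\|_1$.
4. **The $MM^*$ estimate** (Lewis, Figiel–Tomczak-Jaegermann, Pisier). For $d\ge2$ and any norm with unit ball $B$, some invertible $\Psi$ satisfies
$$\mathbb E\|\Psi^{-1}\zeta\|\cdot\mathbb E\sup_{v\in B}\zeta\cdot\Psi v\le Cd\log d.$$
5. **Sudakov's inequality.** A bounded set $Z$ is covered by at most $2^{Cw^2/t^2}$ Euclidean balls of radius $t$, where $w=\mathbb E\sup_{z\in Z}\zeta\cdot z$.
6. **Borell's lemma.** For a log-concave random vector $u$, any norm, and $t\ge1$, we have $\Pr[\|u\|>Ct\,\mathbb E\|u\|]\le2^{-t}$.
7. **Cube sections** [Vaaler, 1979]. If $Y$ has $n$ columns and rank $n$, then $\operatorname{vol}\{x:\|Yx\|_\infty\le1\}\ge2^n\det(Y^\top Y)^{-1/2}$.
8. **Log-concave marginals** [Lovász and Vempala, 2007, Lemma 5.5]. A log-concave density on $\mathbb R$ with variance 1 is at most 1. Nonconstant affine functions of a uniform point in a convex body have log-concave densities.

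We also use the volumetric bound $(1+2/\epsilon)^p$ for an $\epsilon$-net of a subset of a $p$-dimensional unit ball, with the net chosen inside the subset.

## B Proofs

### B.1 Proof of Proposition 1

**Available questions.** On $W_\pi$, the inequality $a\cdot\theta\ge t$ is equivalent to $(a-t(x_\pi-x_0))\cdot\theta\ge0$. Since $Q-Q$ contains a neighborhood of 0, this is one comparison.

**Candidates.** We have $B\subseteq W$ and $W\cap-W\subseteq2B$. Tool 2 gives $\operatorname{vol}W\le4^d\operatorname{vol}B$.

Take a maximal 1-separated subset of $W_\pi$. The open balls of radius $1/2$ around its points are disjoint and lie in $\frac32W$, so it has at most $12^d$ points. The unit balls around these points cover $W_\pi$, and each meets the hyperplane of $W_\pi$ in a $(d-1)$-dimensional unit ball. Hence $W_\pi$ is covered by $12^d(3/\epsilon)^{d-1}$ translates of $\epsilon B$.

The floor function takes at most $3^p$ values on a cube of side 2. So the set $Z$ of possible values of $\lfloor\Psi\theta/\epsilon+\xi\rfloor$ satisfies

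$$\log|Z|\le(d-1)\log(1/\epsilon)+6d+h+2p.$$

**Search.** Determine the coordinates in order. Let $Z_i\subseteq Z$ consist of the candidates that agree with the truth in the first $i$ coordinates. Weight each possible value of coordinate $i$ by its frequency in $Z_{i-1}$. Tool 1 finds the true value in at most $\log(|Z_{i-1}|/|Z_i|)+2$ questions. The sum telescopes to $\log|Z|+2p$. ∎

### B.2 Proof of Proposition 2

Write $B_1^p$ for the unit ball of $\ell_1^p$. Rounding toward zero shows that

$$pB_1^p\ \text{ is covered by at most }\ 2^p\tbinom{2p}{p}\le8^p\ \text{ cubes of side 2.}\tag{1}$$

**(a)** Discard the state–action pairs whose occupancy is always zero, and let $p\le m$ pairs remain. Let $\mu^*>0$ maximize $\sum_i\log\mu_i$ over $M(P)$. It lies in the relative interior, so first-order optimality gives

$$\sum_i\mu_i/\mu_i^*=p\qquad\text{for all }\mu\in M(P).$$

Let $E$ be the span of the vectors $(\mu-\nu)/\mu^*$, with division taken coordinatewise, and let $\Pi$ be the orthogonal projection onto $E$. Define

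$$\varrho(v)_i=\frac{\mu_i^*\,r_v(i)}{1-\beta},\qquad \Psi v=2p\,\Pi\varrho(v).$$

Then

$$V_v(\mu)-V_v(\nu)=\Pi\varrho(v)\cdot\frac{\mu-\nu}{\mu^*}\le2p\|\Pi\varrho(v)\|_\infty,$$

so $\|v\|_D\le\|\Psi v\|_\infty$. The equality also shows that $\Psi$ vanishes on rewards of span zero, so it is well defined.

Conversely, let $z\in E$ with $\|z\|_\infty\le1$. The vectors with coordinates $\mu_i^*(1\pm z_i)$ are nonnegative and satisfy the flow equations, so they lie in $M(P)$. Therefore $2\varrho(v)\cdot z\le\|v\|_D$. By Hahn–Banach, some $w$ has $\Pi w=\Pi\varrho(v)$ and $\|w\|_1\le\|v\|_D/2$. It follows that $\Psi B\subseteq\Pi(pB_1^p)$.

Cover $pB_1^p$ using (1). The projection of each cube lies in a Euclidean ball of radius $\sqrt p$, hence in a translate of $pB_1^p$. Applying (1) again covers $\Psi B$ by $64^p$ cubes.

**(b)** In Auerbach coordinates take $\Psi v=dv$. Then $\|v\|_D\le\|\Psi v\|_\infty$ and $\Psi B\subseteq[-d,d]^d$, which is covered by $d^d$ cubes.

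**(c)** Take $\Psi$ from Tool 4, scaled so that $\mathbb E\|\Psi^{-1}\zeta\|_D=c/\log(1/\delta)$. By the contraction principle and Jensen's inequality,

$$\mathbb E\|\Psi^{-1}u\|_D\le\tfrac12\sqrt{\pi/2}\;\mathbb E\|\Psi^{-1}\zeta\|_D.$$

For small enough $c$, Tool 6 gives the stated tail bound.

Tool 4 also gives $\mathbb E\sup_{v\in B}\zeta\cdot\Psi v\le d\lambda$, where $\lambda=\lceil C\log d\,\log(1/\delta)\rceil$. By Tool 5, $\Psi B$ is covered by $2^{Cd}$ Euclidean balls of radius $\lambda\sqrt d$. Each lies in a translate of $\lambda dB_1^d$, which by (1) is covered by $(8\lambda)^d$ cubes of side 2. Thus $h\le d\log\lambda+Cd$, which is $O(d\log\log(d/\delta))$. ∎

### B.3 Proof of Proposition 3

Draw the rows independently from $\mathcal N(0,I/n)$. The rank is $n$ almost surely. By standard Gaussian concentration, except with probability $(20N+1)e^{-n/2}$, we have

$$\|G\|_{\rm op}\le\sqrt{20k}+2\le3\sqrt{20k}\qquad\text{and}\qquad\max_i|g_i|\le2.$$

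Suppose these bounds hold and (ii) fails for some $F$ and $w_j$. Passing to a subspace, assume $\dim F=q:=\lceil n/2\rceil$. Let $Y$ be a $q\times n$ matrix whose orthonormal rows span $F$. Put $z_j=\tau^3Yw_j$, so that $|z_j|\le\tau^4$.

Failure means that every $Yg_i$ lies in the polar of

$$\{y\in\mathbb R^q:\ |y|\le\tau,\ |z_j\cdot y|\le1\ \forall j\}.$$

That polar is the convex hull of the ball of radius $1/\tau$ and the points $\pm z_j$. So each $Yg_i$ is within $1/\tau$ of $\operatorname{conv}\{\pm z_j\}$.

Every point of $\operatorname{conv}\{\pm z_j\}$ is within $1/\tau$ of an average of $\tau^{10}$ of the points $\pm z_j$. To see this, sample them independently according to the convex coefficients; the mean squared error is at most $\tau^8/\tau^{10}$.

Now discretize.

- Replace $Y$ by a point $Y'$ of a $1/\tau$-net, in operator norm, of the matrices with orthonormal rows. The net has at most $(3\tau)^{qn}$ points.
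- Replace each $z_j$ by a point of a $1/\tau$-net of the ball of radius $\tau^4$. This net has at most $(3\tau^5)^q$ points.

Every $Y'g_i$ is then within $5/\tau$ of a set that depends only on the net points. This set has at most $(2N)^{\tau^{10}}\le2^q$ elements, because $\tau^{10}\le\sqrt d$, $2N\le2d^2$, and $d\ge\tau^{20}$ is large.

Fix the net points. The vectors $Y'g_i$ are independent with law $\mathcal N(0,I_q/n)$. Bounding the density by its maximum, a ball of radius $t$ has probability at most $(ent^2/q)^{q/2}\le(\sqrt{2e}\,t)^q$. So each row has the required property with probability at most $(24/\tau)^q\le\tau^{-q/2}$.

There are $20N$ rows. The union bound over the nets is

$$(3\tau)^{qn}(3\tau^5)^{qN}\tau^{-10qN}\le\tau^{(2n-4N)q}\le\tau^{-2Nq}.$$

The total failure probability is less than 1. ∎

### B.4 Proof of Proposition 4

Write $p=\Pr[X\notin U]$ and assume $p\le1/2$. Count the $2n$ faces of the cube among the walls, and repeat walls if necessary. After discarding a null set,

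$$\Gamma=\{x:\ \|Gx\|_\infty<1,\ \ s_j(x)>0\ \text{ for }j=1,\dots,N\},\qquad s_j(x)=b_j-a_j\cdot x.$$

Let $\Sigma$ be the covariance of $X$, and scale each wall so that $a_j^\top\Sigma a_j=1$. By Tool 8, $\Pr[s_j(X)\le t]\le t$ for $t\ge0$.

**Marking walls.** Put $\sigma=(320k)^{-2}$ and

$$\psi(s)=\Big(\frac s{s+\sigma}\Big)^4\ \ (s>0),\qquad \psi(s)=0\ \ (s\le0).$$

Given $X$, place each $j$ in a set $J$ independently with probability $1-\psi(s_j(X))$.

For $s>0$ we have $1-\psi(s)\le4\sigma/(s+\sigma)$. Splitting at $s=\sqrt\sigma$ gives $\Pr[j\in J]\le5\sqrt\sigma$, so $\mathbb E|J|\le n/64$.

For $j\notin J$, define $\omega_j=\mathbb E[s_j(X)^{-4}\mid J]^{1/4}$. Since $\psi(s)s^{-4}\le\sigma^{-4}$,

$$\mathbb E\sum_{j\notin J}\omega_j^4\le N\sigma^{-4}.$$

By Markov's inequality, the first two bounds in (2) below hold together with probability at least $3/4$. So some value of $J$ with positive probability satisfies all three:

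$$|J|\le\frac n8,\qquad \sum_{j\notin J}\omega_j^4\le8N\sigma^{-4},\qquad \Pr[X\notin U\mid J]\le\frac{4p}3\le\frac23.\tag{2}$$

Fix this $J$. Put $\chi(s)=(1-\psi(s))\mathbf 1[s>0]$. The conditional density of $X$ is

$$f(x)\ \propto\ \mathbf 1[\|Gx\|_\infty<1]\ \prod_{j\in J}\chi(s_j(x))\ \prod_{j\notin J}\psi(s_j(x)).\tag{3}$$

**A large subspace of cheap moves.** Let $H=I+\sum_{j\notin J}\omega_j^2a_ja_j^\top$. Since $\operatorname{tr}\Sigma\le n$, Cauchy–Schwarz and (2) give

$$\operatorname{tr}(H\Sigma)\le n+\sqrt8\,N\sigma^{-2}\le4N\sigma^{-2}.$$

The Gaussian maximizes entropy at a given covariance, so $(\operatorname{vol}\Gamma)^2\le(2\pi e)^n\det\Sigma$. The arithmetic–geometric mean inequality now yields

$$(\det H)^{1/n}\le\frac{4k\sigma^{-2}}{(\det\Sigma)^{1/n}}\le8\pi e\,k\,\sigma^{-2}\,2^{10k}\le2^{30k}=\tau^{1/4}.$$

Every eigenvalue of $H$ is at least 1, so at most $n/8$ of them exceed $\tau^2$. Let $F_0$ be the span of the remaining eigenvectors. Let $w_j$ be the orthogonal projection of $\omega_ja_j$ onto $F_0$ for $j\notin J$, and let $w_j=0$ for $j\in J$. Then

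$$\sum_j(w_j\cdot y)^2\le\tau^2|y|^2\qquad(y\in F_0).\tag{4}$$

In particular, $|w_j|\le\tau$.

**Choosing the moves.** Fix $z\in U$ and let $\mathcal I=\{i:|g_i\cdot z|\ge1/6\}$. By Proposition 3(i),

$$|\mathcal I|\le36\,|Gz|^2\le6480\,k\,64^{-k}\,n\le n/8.$$

We choose vectors $y_l$ and row indices $i_l$ successively, for $l=1,\dots,\lceil n/8\rceil$. At step $l$, consider the vectors of $F_0$ that are orthogonal to $a_j$ for $j\in J$ and to $g_i$ for $i\in\mathcal I\cup\{i_1,\dots,i_{l-1}\}$. They form a subspace of dimension at least $n/2$.

Apply Proposition 3(ii) in this subspace, and scale the result down to a vector $y_l$ with $\|Gy_l\|_\infty=1/2$. Let $i_l$ be a row attaining the maximum. By (4),

$$\sum_j(w_j\cdot y_l)^2\le\tau^4,\qquad \sum_j(w_j\cdot y_l)^4\le\tau^{-6}\tau^4=\tau^{-2}.\tag{5}$$

For $l<l'$ we have $|g_{i_l}\cdot y_l|=1/2$ and $g_{i_l}\cdot y_{l'}=0$. So any two of the vectors $0,\pm y_1,\pm y_2,\dots$ are at distance at least $1/2$ in the norm $\|G\cdot\|_\infty$. Since $U$ has diameter at most $1/3$, the sets $U$, $U+y_l$ and $U-y_l$ are pairwise disjoint as $l$ varies.

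**Each pair of translates carries mass.** Fix $l$, and put $u_j(x)=a_j\cdot y_l/s_j(x)$ for $j\notin J$. By (5) and the definition of $\omega_j$,

$$\mathbb E\Big[\sum_{j\notin J}u_j^2\ \Big|\ J\Big]\le\tau^4,\qquad \mathbb E\Big[\sum_{j\notin J}u_j^4\ \Big|\ J\Big]\le\tau^{-2}.$$

Let $U_l$ be the set of $x\in U$ with $\max_j|u_j(x)|\le1/2$ and $\sum_ju_j(x)^2\le12\tau^4$. Markov's inequality and (2) give

$$\Pr[X\in U_l\mid J]\ge\frac13-\frac{16}{\tau^2}-\frac1{12}\ge\frac16.$$

Take $x\in U_l$ and compare the three factors of (3) at $x$ and at $x\pm y_l$.

- The indicator remains 1. For $i\in\mathcal I$, the value $g_i\cdot x$ does not change. For $i\notin\mathcal I$, we have $|g_i\cdot(x\pm y_l)|<\frac16+\frac13+\frac12=1$.
- The factors with $j\in J$ do not change.
- For the remaining factors, when $s>0$ and $|u|\le1/2$,

$$\sqrt{\psi(s(1+u))\,\psi(s(1-u))}=\Big(\frac{s^2(1-u^2)}{(s+\sigma)^2-s^2u^2}\Big)^2\ge\psi(s)(1-u^2)^2\ge\psi(s)\,e^{-4u^2}.$$

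Therefore

$$f(x+y_l)+f(x-y_l)\ge2\sqrt{f(x+y_l)f(x-y_l)}\ge2e^{-48\tau^4}f(x).$$

Integrating over $U_l$ shows that $(U+y_l)\cup(U-y_l)$ has conditional probability at least $\frac13e^{-48\tau^4}$. Summing over $l$ and using disjointness and (2),

$$\frac{4p}3\ge\frac n{24}\,e^{-48\tau^4}.\qquad∎$$

### B.5 Proof of Theorem 1 and Corollary 1

**Upper bound.** Points of $W_\pi$ have norm at least 1. So for $\theta,\theta'\in W_\pi$,

$$\|\theta^\circ-\theta'^\circ\|_D\le2\|\theta-\theta'\|_D.$$

It therefore suffices to find a subset of $W_\pi$ of diameter at most $\epsilon=\eta/2$ that contains $\theta$, and to output its normalization.

With the maps of Proposition 2(a) and (b), the grid cell found by Proposition 1 is such a set. This gives $(d-1)\log(1/\eta)+C\min\{m,d\log d\}$ comparisons, with no failure.

With the map of part (c), draw $\xi$ uniformly from $[0,1]^d$ and set

$$\hat\theta=\epsilon\,\Psi^{-1}\big(\lfloor\Psi\theta/\epsilon+\xi\rfloor+\tfrac12\mathbf 1-\xi\big).$$

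For each fixed $\theta$, the error $\hat\theta-\theta$ has the law of $\epsilon\Psi^{-1}u$, with $u$ uniform on $[-\frac12,\frac12]^d$. So the ball of radius $\epsilon/2$ around $\hat\theta$ contains $\theta$ with probability at least $1-\delta$. Intersect it with $W_\pi$. Taking the best of the three bounds proves the upper bound.

**Counting bound.** We claim that every MDP satisfies

$$T(\mathcal M,\eta,\delta)\ge(d-1)\log\frac2\eta-|S|\log|A|-\log\frac32.\tag{6}$$

Take the quotient of $\mathbb R^d$ by a line. The quotient map is 1-Lipschitz and sends the unit sphere onto the $(d-1)$-dimensional quotient ball. Draw a uniform point of that ball, lift it measurably to the sphere, and choose an optimal policy by a fixed rule.

By Brunn–Minkowski, a set of diameter at most $\eta$ in the quotient occupies at most a fraction $(\eta/2)^{d-1}$ of the ball. Once its randomness is fixed, a certifier has at most $|A|^{|S|}2^T$ outputs. Success with probability at least $2/3$ gives (6).

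Apply (6) to one state with $d+1$ actions and features $0,e_1,\dots,e_d$. Since $\frac32(d+1)\le(9/2)^{d-1}$ and $\eta\le1/3$,

$$T^*\ge(d-1)\log\frac4{9\eta}\ge c\,d\log\frac1\eta.\tag{7}$$

**The overhead.** Put

$$k=\Big\lfloor\min\Big\{\frac m{40d},\ \frac{\log L}{2400}\Big\}\Big\rfloor.$$

If $k\le2$, then $\min\{m,d\log L\}=O(d)$, and (7) suffices. Otherwise $\tau^{20}\le L\le d$, and the MDP of §4.3 has at most $m$ actions and effective dimension $d$.

Apply Tool 7 to the matrix that stacks $r^{-1}I$ on $G$. Since $r^{-2}+180k\le4r^{-2}$, we obtain

$$\operatorname{vol}\Omega\ge r^n=2^{-3kn}.$$

Suppose a certifier uses at most $T=(k-2)n$ comparisons. Draw $x$ uniformly from $\Omega$, give the demonstrator the reward $(1,x)$, and fix the certifier's randomness. The demonstration is the same for all $x$. The answers partition $\Omega$ into at most $2^T$ cells, each cut out by at most $N-2n$ halfspaces.

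Cells of volume less than $2^{-5kn}$ have total probability at most $2^{T-2kn}\le1/4$. In each other cell, the points at which the certifier succeeds have diameter at most $\eta\le1/3$, so Proposition 4 applies. The failure probability is thus at least

$$\min\Big\{\frac38,\ \frac{3n}{128}\,e^{-48\tau^4}\Big\}.$$

This exceeds $\delta$, because $\delta\le1/3$ and $\delta\le d\,2^{-\tau^{20}}$. Averaging over the certifier's randomness contradicts Definition 1. Hence

$$T^*>(k-2)n\ge c\min\{m,d\log L\}.$$

Together with (7), this proves Theorem 1.

**Tabular rewards.** The $|S|$ flow equations are independent. When $\rho_0$ has full support they have a strictly positive solution, so the effective dimension is $d=|S|(|A|-1)$. Since $|S||A|\le2d$, the upper bound of Corollary 1 follows from Theorem 1. Since $|S|\log|A|\le d$, the lower bound follows from (6). ∎

### B.6 Proof of Proposition 5

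Choose $k$ as in B.5 with $L=d$. The hypotheses give $k\ge3$. Use the MDP of §4.3 with center $\bar\theta=(1,0)$. For $x\in\Omega$, the normalized distance from $(1,x)$ to the center is $\|Gx\|_\infty$.

Suppose a procedure uses at most $T=(k-2)n$ comparisons. Every point of $\Omega/12$ must be declared near. Some cell $\Gamma\subseteq\Omega$ of the procedure meets $\Omega/12$ in volume at least

$$2^{-T}\,12^{-n}\,2^{-3kn}\ge2^{-5kn}.$$

That cell is declared near, so $\|Gx\|_\infty\le1/6$ throughout it, and its diameter is at most $1/3$. Proposition 4 with $U=\Gamma$ gives a contradiction. ∎
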